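\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pt}{\texttt{PT}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Proportional Representation\\ in Incremental Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted rankings of $m$ candidates can always be aggregated proportionally: Lederer (2025) showed that a voter, or a group of voters, with weight $\alpha$ can be guaranteed agreement with the output ranking on $\lfloor\alpha\binom m2\rfloor$ pairs of candidates. We determine how much of this guarantee survives when the candidates arrive one at a time and a newcomer must not change the order of the earlier ones. For deterministic rules that respect Pareto dominance and a fixed number $n$ of voters, the weight moves from the coefficient to the exponent. Given positive numbers $\beta_1,\dots,\beta_n$, every voter $i$ can be guaranteed $\Omega(m^{1+\beta_i})$ agreements if and only if $\beta_1+\dots+\beta_n\le1$. With equal weights, the optimal guarantee is $\Theta(m^{1+1/n})$ for single voters and $\Theta(m^{3/2})$ for groups that contain all voters but one. Moreover, even a randomized rule that may reorder $o(m^2)$ pairs and violate Pareto dominance on $o(m^2)$ pairs cannot guarantee that, with constant probability, all voters agree with it on a constant fraction of the pairs.
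\end{abstract}

\section{Introduction}

A leaderboard for AI models ranks the models by combining their rankings on several benchmarks. New models are added all the time, and it is hard to explain why the arrival of one model should change which of two older models is better. Existing leaderboards do show such reversals \citep{ZH24,GJRS26}. The same issue arises when a booking website lists a new hotel or a committee receives a late application.

These are \emph{rank aggregation} problems: weighted input rankings, which we attribute to voters, are combined by a \emph{social welfare function (SWF)}. \citet{LPW24} proposed that an SWF should be \emph{proportional}, so that a voter with weight $\alpha$ agrees with the output on an $\alpha$ fraction of the pairs of candidates. \citet{Led25} showed that this is always possible. His Proportional Sequential Borda rule meets the requirement for single voters, an axiom called uPJR. His Flow-adjusting Borda rule meets it for all groups of voters, an axiom called sPJR. Both rules are \emph{Paretian}: they never overturn a comparison on which all voters agree.

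Both rules treat the $\binom m2$ pairs of candidates like seats that are shared among the voters, and they start from scratch when a candidate is added. In related settings, this can be avoided. Apportionment methods can be proportional without ever revoking a seat when the house grows \citep{BY82}, and so can committee voting rules for ranked ballots \citep{ALPPR25}. Since the $t$-th candidate creates $t-1$ new pairs, one may hope to share these pairs proportionally and to leave the old ones untouched. We call an SWF \emph{incremental} if it only ever inserts the new candidate into its previous ranking, and we ask how proportional such an SWF can be.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Group & All candidates known & Incremental and Paretian\\
 & \citep{Led25} & (Theorems~\ref{thm:tree} and~\ref{thm:groups})\\
\midrule
one voter & $\lfloor\frac1n\binom m2\rfloor$ & $\Theta(m^{1+1/n})$\\[3pt]
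$k$ voters & $\lfloor\frac kn\binom m2\rfloor$ & $\Theta(m^{1+1/(n-k+1)})$\\[3pt]
all voters but one & $\lfloor\frac{n-1}n\binom m2\rfloor$ & $\Theta(m^{3/2})$\\
\bottomrule
\end{tabular}
\caption{The number of pairs on which a deterministic SWF can guarantee every group of a given size that some member agrees with the output. There are $n$ voters of equal weight, and $n$ is fixed.}
\label{tab}
\end{table}

\paragraph{Our Contribution.}
The \emph{utility} of a group of voters is the number of pairs on which at least one of its members agrees with the output ranking. We show that deterministic, incremental, and Paretian SWFs can be proportional in the exponent of the utility, and that no better exponents are possible (see Table~\ref{tab}). In detail, our results are as follows.
\begin{itemize}
\item As a warm-up, we show with two voters and eight candidates that no incremental SWF, Paretian or not, satisfies uPJR at all times (Proposition~\ref{prop:upjr}).
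\item We introduce the \emph{Pivot Tree rule}, which is incremental and Paretian. At all times, it gives each voter with weight $\alpha$ a utility of at least $\frac{m^{1+\alpha}}{1+\alpha}-2m$, and it has a similar guarantee for groups (Theorem~\ref{thm:tree}).
\item Our main results are matching impossibilities for deterministic, incremental, and Paretian SWFs. For every $r\in\{2,\dots,n\}$, each such SWF has an instance on which all but $r-1$ voters together obtain at most $2n^4m^{1+1/r}$ (Theorem~\ref{thm:groups}). For arbitrary fixed weights $\alpha_1,\dots,\alpha_n$ and $\eps>0$, it has an instance on which some voter $i$ obtains $O(m^{1+\alpha_i+\eps})$ (Theorem~\ref{thm:weights}). This determines the achievable exponents (Corollary~\ref{cor:exponents}).
\item The loss of a constant share persists under three relaxations. Suppose that an SWF may randomize, reorder $o(m^2)$ old pairs, and violate Pareto dominance on $o(m^2)$ pairs. Then there are instances on which, with probability $1-o(1)$, some voter obtains $o(m^2)$ (Theorem~\ref{thm:robust}). Hence, for fixed weights, maintaining sPJR requires $\Omega(m^2)$ reversals in the worst case, even if an error of $o(m^2)$ is allowed.
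\end{itemize}

\paragraph{Related Work.}
Our work builds on that of \citet{LPW24} and \citet{Led25}. The closest later paper is by \citet{ALS26}, who extend sPJR to utilities that weight the positions of the output ranking and characterize the weights for which it is always satisfiable. Their impossibility concerns very top-heavy utilities, whereas ours concern the original ones. \citet{BBFW26} study fixed linear scoring rules and measure proportionality over random batches of candidates. \citet{HPSWY26} design leaderboards whose prefixes are representative. We are not aware of earlier worst-case bounds on the proportionality of incremental SWFs.

Incrementality is related to independence of irrelevant alternatives \citep{Arr51}, which \citet{ZH24} and \citet{GJRS26} discuss for benchmarks. However, an incremental SWF may use the order of arrival, so Arrow's theorem does not apply to it (see Remark~\ref{rem:arrow}). Candidates also arrive over time in online committee elections \citep{DHLS22} and in the ordering of transactions \citep{RG23}, where the outputs or the fairness notions are different.

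Several of our tools are classical. The Pivot Tree rule maintains a $k$-d tree \citep{Ben75} in which each node may use any coordinate, as in the trees of \citet{DEM98}. Pivoting was used for rank aggregation by \citet{ACN08}, and our analysis counts nodes in the style of \citet{ES35}. Our lower bounds start from the Condorcet cycle that underlies the theorem of \citet{Nak79}, and one of them uses a Builder--Painter game as in online Ramsey theory \citep{Bec93,KR05}.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ voters with positive weights $\alpha_1,\dots,\alpha_n$ that sum to $1$. We write $\alpha(S)=\sum_{i\in S}\alpha_i$ for $S\subseteq N$. An \emph{instance} consists of candidates $x_1,\dots,x_m$, listed in their order of arrival, and a ranking (a strict linear order) $\succ_i$ of these candidates for each voter $i$. We let $C_t=\{x_1,\dots,x_t\}$. If $x\succ_iy$ for all $i\in N$, then $x$ \emph{dominates} $y$ and $(x,y)$ is a \emph{Pareto pair}.

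At each time $t$, an \emph{online SWF} learns the voters' rankings of $C_t$ and returns a ranking $\rhd_t$ of $C_t$. Its choice may depend on the weights and on the whole history. We write $\rhd$ for the final ranking $\rhd_m$. SWFs are deterministic except in Section~\ref{sec:robust}. Our positive result does not require knowledge of $m$, and our negative results hold even if $m$ is announced in advance.

\begin{definition}[Incremental and Paretian SWFs]
An online SWF is \emph{incremental} if $\rhd_t$ always agrees with $\rhd_{t-1}$ on $C_{t-1}$. It is \emph{Paretian} if $x\rhd_ty$ whenever $x,y\in C_t$ and $x$ dominates $y$.
\end{definition}

\subsection{Proportionality Axioms}

A pair of candidates \emph{counts for} a group $S\subseteq N$ if some voter in $S$ orders it in the same way as $\rhd$. The \emph{utility} $u_S$ is the number of pairs that count for $S$, and we write $u_i$ for $u_{\{i\}}$. The following axioms are those of \citet{Led25}, stated for voters instead of weighted rankings.\footnote{Lederer merges voters with identical rankings. This does not affect sPJR and only makes uPJR more demanding.}

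\begin{definition}[uPJR and sPJR]
The ranking $\rhd$ satisfies \emph{unanimous proportional justified representation (uPJR)} if $u_i\ge\lfloor\alpha_i\binom m2\rfloor$ for all $i\in N$. It satisfies \emph{strong proportional justified representation (sPJR)} if $u_S\ge\lfloor\alpha(S)\binom m2\rfloor$ for all $S\subseteq N$.
\end{definition}

The number of Pareto pairs that $\rhd$ reverses is $\binom m2-u_N$. Being Paretian is therefore exactly the case $S=N$ of sPJR. Our question is what can be guaranteed to smaller groups when this case is kept.

\section{Incremental SWFs and uPJR}

We begin with a small example in which exact proportionality cannot be maintained.

\begin{proposition}\label{prop:upjr}
For two voters with weights $\frac{14}{15}$ and $\frac1{15}$, every incremental SWF has an instance on which $\rhd_6$ or $\rhd_8$ fails uPJR.
\end{proposition}
\begin{proof}
The two voters always have opposite rankings. Six candidates form $15$ pairs, so uPJR requires a pair with $a\succ_1b$ and $b\rhd_6a$. We add two candidates that both voters rank between $a$ and $b$. For each new candidate $c$, the output cannot contain both $a\rhd_8c$ and $c\rhd_8b$. Hence, voter $1$ disagrees with $\rhd_8$ on at least three of the $28$ pairs, and $u_1\le25<26=\lfloor\frac{14}{15}\cdot28\rfloor$.
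\end{proof}

\begin{remark}\label{rem:pareto}
Our asymptotic lower bounds need the Pareto condition. Placing $x_t$ first or last adds $\frac{t-1}2\pm v_{t,i}$ to $u_i$, where $|v_{t,i}|\le m/2$. As in the balancing games of \citet{Spe77}, choose the sign so that $\pm v_t$ has a non-positive inner product with the sum of the previous signed vectors. The final sum has squared length at most $nm^3/4$, so $u_i\ge\frac12\binom m2-\frac12\sqrt n\,m^{3/2}$ for all $i$. This SWF is of no practical use, as it reverses about half of all pairs even when the voters have the same ranking.
\end{remark}

\section{The Pivot Tree Rule}\label{sec:tree}

Copying the ranking of one voter is incremental and Paretian, but it can leave all other voters with utility $0$. We next show that every voter can be guaranteed a superlinear utility.

The \emph{Pivot Tree rule} (\pt) stores the candidates as the nodes of a binary tree, and it assigns to each node a voter as its \emph{owner}. The first candidate is the root. A later candidate $x$ starts at the root. At a node $z$, it moves to the left child if the owner of $z$ prefers $x$ to $z$, and to the right child otherwise. When this child does not exist, $x$ takes its place. The output ranking lists, recursively, the left subtree, the root, and the right subtree.

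It remains to choose the owners. The \emph{judge} of two candidates is the owner of their lowest common ancestor, which may be one of the two. Let $d_i(x)$ be the number of candidates $y$ that arrived before $x$ and for which $i$ is the judge of $x$ and $y$. These numbers are known once $x$ has been placed. As the owner of $x$, \pt{} chooses a voter $i$ who minimizes
\[(d_i(x)+2)^{1/\alpha_i}.\]

\begin{example}[The Pivot Tree rule]
Consider two voters of equal weight with ${\succ_1}=x_2,x_4,x_1,x_3,x_5$ and ${\succ_2}=x_5,x_4,x_3,x_1,x_2$, and break ties in favor of voter $1$. Then voter $1$ owns the root $x_1$. The candidates $x_2$ and $x_3$ become its left and right child, with $(d_1,d_2)$ equal to $(1,0)$ and $(2,0)$, so voter $2$ owns both. Next, $x_4$ becomes the left child of $x_2$, and $x_5$ the left child of $x_3$. The output is $x_4,x_2,x_1,x_5,x_3$.
\end{example}

\begin{theorem}\label{thm:tree}
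\pt{} is incremental and Paretian. Let $S$ be a non-empty group, let $j$ be a voter of maximal weight in $S$, and let $\gamma=\alpha_j/(\alpha_j+\alpha(N\setminus S))$. On every instance with $m$ candidates,
\[u_S\ge\frac{m^{1+\gamma}}{1+\gamma}-2m.\]
Here, $\gamma=\alpha_i$ if $S=\{i\}$, and $\gamma=1/(n-|S|+1)$ if all weights are equal.
\end{theorem}
\begin{proof}
Adding a leaf does not change the order of the other nodes, so \pt{} is incremental. By construction, the output orders every pair as its judge does. Hence, \pt{} is Paretian and $u_S\ge\sum_xd_S(x)$, where $d_S(x)=\sum_{i\in S}d_i(x)$. We will show that few candidates have a small value of $d_S$.

\emph{Step 1: A bound on the size of a tree.} Partition the voters into the class $S$ and the classes $\{i\}$ for $i\notin S$. For a binary tree $T$ with owners and a class $P$, let $\kappa_P(T)$ be the maximal size of a set of nodes in which every node is owned, and every pair is judged, by a voter in $P$. We claim that
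\begin{equation}\label{eq:product}
|T|+1\le\prod_P(\kappa_P(T)+1).
\end{equation}
This holds for the empty tree. Otherwise, let $L$ and $R$ be the two subtrees of the root, and let $P$ be the class of its owner. Combining the root with optimal sets for $L$ and $R$ gives $\kappa_P(T)+1\ge(\kappa_P(L)+1)+(\kappa_P(R)+1)$. For every other class $P'$, we have $\kappa_{P'}(T)\ge\max(\kappa_{P'}(L),\kappa_{P'}(R))$. By induction, the product for $T$ is at least $(|L|+1)+(|R|+1)=|T|+1$.

\emph{Step 2: Counting candidates.} Fix $D\ge1$ and let $T=\{x: d_S(x)+2\le D\}$. If $z$ is an ancestor of $x$, then every candidate that arrived before $z$ has the same judge with $x$ as with $z$. Thus, $d_S(z)\le d_S(x)$, so $T$ is closed under taking ancestors and forms a tree.

Let $P$ be a class with $\kappa_P(T)\ge1$, and let $x$ be the last candidate to arrive in a set that attains $\kappa_P(T)$. If $P=S$, then $\kappa_P(T)+1\le d_S(x)+2\le D$. If $P=\{i\}$ with $i\notin S$, then $i$ owns $x$, and the choice of owners gives
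\[\kappa_P(T)+1\le d_i(x)+2\le(d_j(x)+2)^{\alpha_i/\alpha_j}\le D^{\alpha_i/\alpha_j}.\]
The bounds $D$ and $D^{\alpha_i/\alpha_j}$ also hold if $\kappa_P(T)=0$. By \eqref{eq:product}, we obtain $|T|+1\le D^{1/\gamma}$.

Consequently, the $k$-th smallest of the numbers $d_S(x)+2$ is at least $(k+1)^\gamma$. It follows that $u_S\ge\sum_{k=1}^m((k+1)^\gamma-2)\ge\frac{m^{1+\gamma}}{1+\gamma}-2m$.
\end{proof}

\begin{remark}\label{rem:arrow}
It is essential that \pt{} uses the order of arrival. An incremental SWF that ignores this order must rank any two candidates as it would if they had arrived first. It then satisfies independence of irrelevant alternatives and, if it is Paretian, it is dictatorial by Arrow's theorem.
\end{remark}

\section{Lower Bounds for Paretian SWFs}\label{sec:lower}

We now show that the exponents that \pt{} gives to single voters are optimal, and that the same holds for groups when the weights are equal. Throughout this section, we fix a deterministic, incremental, and Paretian SWF. We let an adversary construct the instance while watching the output. As the SWF is deterministic, this produces an ordinary instance.

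The adversary represents candidates by points in $(0,1)^n$, and voter $i$ prefers points with a larger $i$-th coordinate. All conditions on these points will be open, so ties can be avoided. The SWF may even see the points, which means that numerical scores do not help. For convenience, the adversary may add more than $m$ candidates, and the instance consists of the first $m$. After time $m$, we insert each new candidate directly below the lowest candidate that dominates it, or at the top if there is none. This keeps the ranking Paretian.

A \emph{box} is a non-empty product of open subintervals of $(0,1)$. The idea is that one decision of the SWF can commit it on all pairs between two boxes.

\begin{definition}[Separated boxes]
Let $A\subseteq N$ be non-empty. Two boxes are \emph{$A$-separated} if they can be named $B$ and $B'$ such that
\begin{enumerate}[label=(\arabic*)]
\item every voter in $A$ prefers every point of $B'$ to every point of $B$, and
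\item the current output ranks some candidate $a$ above some candidate $b$, where every point of $B$ dominates $a$, and $b$ dominates every point of $B'$.
\end{enumerate}
\end{definition}

For candidates $x\in B$ and $y\in B'$, the SWF is forced to choose $x\rhd a\rhd b\rhd y$. Hence, no pair between $A$-separated boxes ever counts for $A$. Separated boxes are disjoint. They stay separated when candidates are added, when the boxes shrink, and when $A$ is replaced by a non-empty subset.

\begin{definition}[Moves]
Let $A\subseteq N$ with $|A|\ge2$. In an \emph{$A$-move} in a box $B$, the adversary adds candidates in $B$. It then names a \emph{winner} $i\in A$ and pairwise $(A\setminus\{i\})$-separated boxes inside $B$, the \emph{cells} of the move.

The move has \emph{$S$-load at most $\lambda$} if the following holds for every candidate $x$ that belongs to the move or is later added in one of its cells: at most $\lambda$ candidates $y$ of the move arrive before $x$ and form with $x$ a pair that counts for $S$.
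\end{definition}

The winner generally depends on the answers of the SWF. The number of candidates in a move is always a bound on its load. Our basic move, which we call a \emph{split}, is a Condorcet cycle.

\begin{lemma}\label{lem:split}
For every $A\subseteq N$ with $|A|\ge2$ and every box $B$, the adversary has an $A$-move in $B$ with $|A|$ candidates and two cells.
\end{lemma}
\begin{proof}
Rename the voters so that $A=\{1,\dots,k\}$, and read indices modulo $k$. Add candidates $y_1,\dots,y_k$ in $B$ that each voter $j\in A$ ranks as $y_{j+1},y_{j+2},\dots,y_j$. Since the output is acyclic, there is an $i\in A$ with $y_{i+1}\rhd y_i$. All voters in $A\setminus\{i\}$ prefer $y_i$ to $y_{i+1}$. For small $\eta>0$, the boxes $y_{i+1}+(0,\eta)^n$ and $y_i-(0,\eta)^n$ thus lie in $B$ and are $(A\setminus\{i\})$-separated.
\end{proof}

The adversary will give up on the voters one at a time, and each time it will multiply its number of separated boxes. The next lemma describes the result.

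\begin{lemma}\label{lem:phases}
Let $2\le r\le n$ and $W_1,\dots,W_n\ge1$. Suppose that, for every $A\subseteq N$ with $|A|\ge2$ and every box, the adversary has an $A$-move in this box that
\begin{enumerate}[label=(\arabic*)]
\item has at least $nW_i$ cells if $i$ is the winner, and
\item has $S$-load at most $\lambda_S$ for every $S\subseteq A$ with $|S|=n-r+1$.
\end{enumerate}
Then, for every $m$, there are an instance with $m$ candidates and a group $S$ of $n-r+1$ voters with
\[u_S\le m\Big((r-1)\lambda_S+\frac m{\prod_{i\notin S}W_i}\Big).\]
\end{lemma}
\begin{proof}
The adversary plays $r-1$ phases. Phase $\ell$ starts with a set $A_\ell$ of $n-\ell+1$ voters and a family $\mathcal F_\ell$ of pairwise $A_\ell$-separated boxes. Initially, $A_1=N$ and $\mathcal F_1=\{(0,1)^n\}$. In phase $\ell$, the adversary plays the given $A_\ell$-move in each box of $\mathcal F_\ell$. Some voter $i$ wins at least $|\mathcal F_\ell|/n$ of these moves. Let $A_{\ell+1}=A_\ell\setminus\{i\}$, and let $\mathcal F_{\ell+1}$ consist of the cells of the moves won by $i$. These cells are pairwise $A_{\ell+1}$-separated, because any two of them belong to the same move or lie in different boxes of $\mathcal F_\ell$. Moreover, $|\mathcal F_{\ell+1}|\ge W_i|\mathcal F_\ell|$.

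Let $S=A_r$, so that $|\mathcal F_r|\ge\prod_{i\notin S}W_i$. The adversary finishes by spreading $m$ further candidates as evenly as possible over the boxes of $\mathcal F_r$.

Fix a candidate $x$. We count the earlier candidates $y$ that form with $x$ a pair that counts for $S$. If $y$ was added in phase $\ell$, then both $x$ and $y$ lie in boxes of $\mathcal F_\ell$, and they lie in the same box since $S\subseteq A_\ell$. The candidate $x$ belongs to the move in this box or lies in one of its cells. Hence, each phase contributes at most $\lambda_S$ candidates $y$. If $y$ was added after the last phase, then $x$ and $y$ lie in the same box of $\mathcal F_r$, which leaves at most $m/|\mathcal F_r|$ candidates $y$. Summing over the first $m$ candidates $x$ proves the lemma.
\end{proof}

Our first lower bound follows from a simple choice of moves. It holds for all weights. For equal weights, it matches Theorem~\ref{thm:tree} up to a factor that depends only on $n$.

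\begin{theorem}\label{thm:groups}
Let $2\le r\le n$. For every deterministic, incremental, and Paretian SWF and every $m$, there are an instance with $m$ candidates and a group $S$ of $n-r+1$ voters with
\[u_S\le2n^4m^{1+1/r}.\]
\end{theorem}
\begin{proof}
Let $W=\lceil m^{1/r}\rceil\le2m^{1/r}$. Given a set $A$ and a box, the adversary performs $n^2W$ splits for $A$. After each split, it sets one cell aside and continues in the other. Some voter $i$ wins at least $nW$ of the splits. The cells set aside at these splits are pairwise $(A\setminus\{i\})$-separated, since the later of two such cells lies inside the second cell of the earlier split. This is an $A$-move with at least $nW$ cells and at most $n^3W$ candidates. Lemma~\ref{lem:phases} with $W_i=W$ and $\lambda_S=n^3W$ now gives
\[u_S\le m\big((r-1)n^3W+m/W^{r-1}\big)\le\big(2(n-1)n^3+1\big)m^{1+1/r}\le2n^4m^{1+1/r}.\qedhere\]
\end{proof}

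\begin{remark}
For $r=2$ and fixed $n$, one voter prevails against all others on all but $O(m^{3/2})$ pairs. If the number of voters may grow, large groups fare worse still. Fix $\delta\in(0,1)$, let $r=\lceil\log_2m\rceil$, and take $n=\lceil r/\delta\rceil$ voters of equal weight. Then a group of weight more than $1-\delta$ has utility $O(m\log^4m)$, although sPJR entitles it to at least $\lfloor(1-\delta)\binom m2\rfloor$.
\end{remark}

For unequal weights, Theorem~\ref{thm:groups} is not enough. For example, with weights $0.9$ and $0.1$, it leaves open whether utilities of order $m^{1.9}$ and $m^{1.4}$ can be guaranteed. The next theorem rules out every such improvement.

\begin{theorem}\label{thm:weights}
For every $n\ge2$ and $\eps>0$, there is a constant $c$ such that the following holds for all positive numbers $\alpha_1,\dots,\alpha_n$ with sum $1$. For every deterministic, incremental, and Paretian SWF and every $m$, there are an instance with $m$ candidates and a voter $j$ with
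\[u_j\le c\,m^{1+\alpha_j+\eps}.\]
\end{theorem}
\begin{proof}[Proof Sketch]
We apply Lemma~\ref{lem:phases} with $r=n$ and $W_i=m^{\alpha_i}$. This requires a move that has $nW_i$ cells if $i$ wins, but whose load is not much more than $W_j$ for every voter $j$. A long chain of nested splits is unsuitable, as each split may add to the load of a voter with small weight. We therefore show that the adversary can obtain $g$ cells with a common winner from $O(g^{1+\eta})$ splits that are nested only $O(g^\eta)$ deep, for any fixed $\eta>0$. We then use this strategy recursively, with one level for each of the numbers $W_i$ in increasing order, and stop as soon as some voter has won enough cells. The full proof is in Appendix~\ref{app:weights}.
\end{proof}

Together with Theorem~\ref{thm:tree}, this characterizes the achievable exponents.

\begin{corollary}\label{cor:exponents}
Fix $n\ge2$ and $\beta_1,\dots,\beta_n>0$. There is a deterministic, incremental, and Paretian SWF that guarantees $u_i=\Omega(m^{1+\beta_i})$ to every voter $i$ if and only if $\sum_i\beta_i\le1$.
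\end{corollary}
\begin{proof}
Let $\alpha_i=\beta_i/\sum_j\beta_j$. If $\sum_j\beta_j\le1$, then $\alpha_i\ge\beta_i$ and we run \pt{} with these weights. Otherwise, we apply Theorem~\ref{thm:weights} with $0<\eps<\min_i(\beta_i-\alpha_i)$.
\end{proof}

\section{Randomized SWFs and Approximate sPJR}\label{sec:robust}

The adversary of Section~\ref{sec:lower} watches the SWF, and it exploits that single comparisons are never revised. One may thus hope to escape by randomizing or by tolerating a few exceptions. Indeed, copying the ranking of a voter drawn according to the weights is incremental, Paretian, and proportional in expectation. Our last theorem shows that the ranking that is actually returned cannot be made proportional in this way.

\begin{theorem}\label{thm:robust}
For every $\delta\in(0,1)$, there is an $\eps>0$ such that the following holds for all $n\ge2$ and all sufficiently large $m$. Every randomized online SWF has an instance with $m$ candidates, fixed in advance, on which at least one of the following events occurs with probability at least $1-\delta$:
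\begin{enumerate}[label=(\arabic*)]
\item $\rhd_m$ reverses more than $\eps m^2$ pairs of some earlier output $\rhd_t$,
\item $\rhd_m$ reverses more than $\eps m^2$ Pareto pairs, or
\item $u_i\le\delta m^2$ for some voter $i$.
\end{enumerate}
Here, the probability bound refers to the union of the three events.
\end{theorem}
\begin{proof}[Proof Sketch]
Two voters suffice. The first candidates form blocks at the points of a large two-dimensional grid. Unless (1) or (2) occurs, their ranking induces an order on the grid that is monotone in both coordinates. We choose a random decreasing line whose slope ranges over many orders of magnitude. For every monotone order, the grid squares along this line are likely to be ranked entirely from left to right or entirely from right to left. The remaining candidates are placed in these squares, so almost all pairs are decided against the same voter. The full proof is in Appendix~\ref{app:robust}.
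\end{proof}

\begin{corollary}\label{cor:spjr}
For all weights, there is a $c>0$ such that the following holds for all sufficiently large $m$. If an online SWF always satisfies $u_S\ge\lfloor\alpha(S)\binom m2\rfloor-cm^2$ for all groups $S$, then there is an instance on which it reverses more than $cm^2$ pairs of an earlier output.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:robust} with $\delta=\min_i\alpha_i/8$, and let $c=\min(\eps,\delta)$. The guarantee for $S=N$ excludes event (2). For large $m$, the guarantees for single voters exclude event (3).
\end{proof}

\begin{remark}
The order of magnitude in Corollary~\ref{cor:spjr} is tight. Fix $\eta\in(0,1)$. Recompute the ranking with the Flow-adjusting Borda rule, which satisfies sPJR \citep{Led25}, whenever the number of candidates has grown by a factor of $1+\eta$, and insert candidates arbitrarily in between. This maintains sPJR up to an error of $\eta m^2$ with $O(m^2/\eta)$ reversals in total.
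\end{remark}

\section{Conclusion}

We have studied whether proportional rankings can be maintained as candidates arrive. For deterministic Paretian SWFs that never reorder candidates, the voters share an exponent instead of the pairs themselves. The Pivot Tree rule gives $\Omega(m^{1+\alpha})$ agreements to a voter with weight $\alpha$, and no voter's exponent can be raised without lowering that of another. Recovering sPJR, even approximately, requires reversing a constant fraction of the pairs in the worst case.

We leave three questions open. First, our bounds differ by a factor of $m^\eps$ for unequal weights and by a polynomial in $n$ for equal weights. Second, we have excluded a constant share for randomized SWFs, but we do not know whether they can improve the exponents with high probability. Third, it is open whether an incremental SWF that need not be Paretian can satisfy uPJR at all times up to an error of $o(m^2)$. For fixed weights of at most $\frac12$, this follows from Remark~\ref{rem:pareto}.

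\appendix

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

We first study a game on rooted binary trees that abstracts from boxes and candidates. The game starts with a single leaf. In each round, Builder \emph{splits} a leaf by giving it two children, and Painter colors the split node with one of $k$ colors. A set of leaves is a \emph{clique of color $i$} if the lowest common ancestor of any two of them has color $i$. The root has depth $0$, and the \emph{height} of a tree is the maximal depth of a leaf. We regard each node as lying below itself.

The following fact allows us to substitute one strategy into another.

\begin{lemma}\label{lem:merge}
Let $Q$ be a set of $g+1$ leaves of a binary tree, and call the lowest common ancestors of pairs of distinct leaves in $Q$ \emph{branching nodes}. Give each inner node $g'-1$ additional children, all of which are leaves. Then $Q$ and the additional children of the branching nodes form a set of $gg'+1$ leaves, any two of which lie below different children of some branching node.
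\end{lemma}
\begin{proof}
There are exactly $g$ branching nodes, so the set has $g+1+g(g'-1)=gg'+1$ elements. The leaves in $Q$ and the branching nodes together are closed under taking lowest common ancestors. This remains true when the additional children of branching nodes are included. The lowest common ancestor of two distinct leaves of the set is not a leaf, so it is a branching node.
\end{proof}

We next show that Builder can force a large clique in a tree that is both small and shallow.

\begin{lemma}\label{lem:shallow}
For all $k\ge1$ and $\eta>0$, there is a $c\ge1$ such that, for every integer $g\ge1$, Builder can force a clique of $g+1$ leaves with at most $cg^{1+\eta}$ splits and height at most $cg^\eta$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=1$, Builder builds a balanced tree with $g$ splits. Now let $k\ge2$, and let $c'$ be the constant for $k-1$ colors and exponent $\eta/2$. Choose an integer $F$ so large that
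\[2kc'F^{\eta/2}\le F^\eta\qquad\text{and}\qquad2kc'F^{1+\eta/2}+kF\le F^{1+\eta}.\]
In particular, $F^\eta\ge2$.

\medskip\noindent\textbf{Step 1:} \emph{With at most $F^{1+\eta}$ splits, Builder can force a clique of $F+1$ leaves, two of which have depth at most $F^\eta$.}

Builder keeps a current leaf, initially the root, and makes $2k$ attempts, two for each color. In an attempt for color $i$, she plays below the current leaf the strategy that forces a clique of $F+1$ leaves against the $k-1$ other colors. If Painter uses color $i$, she ends the attempt, \emph{reserves} one child of the node just colored, and makes its other child the current leaf. Each attempt takes at most $c'F^{1+\eta/2}$ splits and adds at most $c'F^{\eta/2}$ to the height. All leaves created in the attempts thus have depth at most $F^\eta$.

If Painter avoids color $i$ throughout an attempt for $i$, Builder obtains the required clique. Otherwise, she ends up with two reserved leaves for each color. She then makes $kF$ further splits, each time reserving one child and continuing with the other. Some color $i$ is used at least $F$ times in these splits. The lowest common ancestor of two reserved leaves is the parent of the earlier one. Hence, the reserved leaves whose parent has color $i$ form a clique. It has at least $F+2$ leaves, and two of them stem from the attempts. Builder keeps these two and $F-1$ others.

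\medskip\noindent\textbf{Step 2:} \emph{For every $t\ge0$, Builder has a strategy $\Sigma_t$ that uses at most $F^{(1+\eta)t}$ splits, has height at most $F^{1+\eta}F^{\eta t}$, and forces a clique of $F^t+1$ leaves, two of which have depth at most $F^{\eta t}$.}

We call these two leaves the \emph{ports}. The strategy $\Sigma_0$ is a single split. For $\Sigma_{t+1}$, Builder simulates the strategy of Step~1 and replaces each of its splits by a run of $\Sigma_t$. The color of the simulated split is the color of the clique of this run, and its two children are the ports. We regard the other $F^t-1$ leaves of this clique as additional children.

The simulation yields a clique of $F+1$ leaves of some color $i$. By Lemma~\ref{lem:merge}, we obtain $F^{t+1}+1$ leaves, any two of which lie below different leaves of a clique of color $i$ of one run. They therefore form a clique of color $i$ in the actual tree.

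There are at most $F^{1+\eta}$ runs, which gives the bound on the number of splits. Each simulated edge is a path of length at most $F^{\eta t}$. Hence, the two shallow leaves of Step~1 have depth at most $F^{\eta(t+1)}$, and every run starts at depth at most $F^{1+\eta}F^{\eta t}$. The height is thus at most $2F^{1+\eta}F^{\eta t}\le F^{1+\eta}F^{\eta(t+1)}$. This completes Step~2.

\medskip
Finally, let $t$ be minimal with $F^t\ge g$. Then $F^t\le Fg$, so $\Sigma_t$ proves the lemma with $c=F^{1+2\eta}$.
\end{proof}

We now return to the setting of Section~\ref{sec:lower} and construct the move that we need.

\begin{lemma}\label{lem:uneven}
Let $\eta>0$, and let $c$ be the constant of Lemma~\ref{lem:shallow} for $n$ colors. Let $G_1,\dots,G_n\ge1$ be powers of two and $H=c\,(\max_iG_i)^\eta$. For every $A\subseteq N$ with $|A|\ge2$ and every box, the adversary has an $A$-move in this box that has more than $G_i$ cells if $i$ is the winner, and that has $\{j\}$-load at most $nH^nG_j$ for every $j\in A$.
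\end{lemma}
\begin{proof}
Rename the voters so that $A=\{1,\dots,k\}$ and $G_1\le\dots\le G_k$, and put $G_0=1$.

\medskip\noindent\textbf{The construction.} We define $A$-moves $M_0,\dots,M_k$ such that $M_s$ has $G_s+1$ cells. The move $M_0$ is the split of Lemma~\ref{lem:split}. For $M_s$, the adversary plays the strategy of Lemma~\ref{lem:shallow} with $g=G_s/G_{s-1}$, where the leaves are boxes. It replaces each split of a leaf by a run of $M_{s-1}$ in that box, which we call a \emph{subrun}. The color is the winner of the subrun. Two of its cells serve as the children, and the other $G_{s-1}-1$ cells are additional children.

If the resulting clique has color $i$, then Lemma~\ref{lem:merge} yields $G_s+1$ boxes, any two of which lie in different cells of a subrun won by $i$. These boxes are the cells of $M_s$, and $i$ is its winner. A run of $M_s$ has at most $HG_s/G_{s-1}$ subruns, and they form a tree with at most $H$ subruns on each path from the root. By induction, a run of $M_s$ adds at most $nH^sG_s$ candidates.

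The adversary starts a run of $M_k$, subject to a stopping rule. As soon as a run of some $M_s$, at any level of the recursion, is completed with a winner $i\le s$, it stops and names this winner and these cells. This happens at the latest when $M_k$ is completed, and there are $G_s+1>G_i$ cells. For each run that is interrupted by the stop, we declare these final cells to be its cells.

\medskip\noindent\textbf{The load.} Fix $j\in A$. We show by induction on $s$ that every run of $M_s$, completed or interrupted, has $\{j\}$-load at most $nH^sG_j$. For $s\le j$, this follows from the bound on the number of candidates.

Let $s>j$. Every subrun other than the last one was completed without triggering the stop. Its winner is thus larger than $s-1\ge j$, so its cells are pairwise $\{j\}$-separated. In particular, this holds for every subrun that has another subrun below it.

Consider a candidate $x$ that belongs to the run or is later added in one of its cells. Then there is a subrun $P$ such that $x$ belongs to $P$ or lies in a cell of $P$ in which no other subrun was played. Let $y$ be a candidate that arrived before $x$ and belongs to a subrun $P'$, where $P'$ is neither $P$ nor an ancestor of $P$. There are two cases.
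\begin{itemize}
\item If $P'$ is not a descendant of $P$, then $x$ and $y$ lie in different cells of the lowest common ancestor of $P$ and $P'$.
\item If $P'$ is a descendant of $P$, then $x$ does not belong to $P$, because $x$ arrived after $y$. So $x$ and $y$ lie in different cells of $P$.
\end{itemize}
In both cases, the two cells are $\{j\}$-separated and the pair does not count for $j$. Hence, only $P$ and its ancestors contribute. These are at most $H$ subruns, and $x$ belongs to each of them or was later added in one of its cells. By induction, each contributes at most $nH^{s-1}G_j$. This completes the induction, and the case $s=k\le n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $W_i=m^{\alpha_i}$, and let $G_i$ be the least power of two with $G_i\ge nW_i$, so that $G_i\le2nm^{\alpha_i}$. Apply Lemma~\ref{lem:uneven} with $\eta=\eps/n$. Then $H^n\le c^n(2nm)^\eps$, so the $\{j\}$-loads are at most $\lambda_{\{j\}}=c'm^{\alpha_j+\eps}$, where $c'$ depends only on $n$ and $\eps$. Lemma~\ref{lem:phases} with $r=n$ yields an instance and a voter $j$ with
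\[u_j\le m\Big((n-1)c'm^{\alpha_j+\eps}+\frac m{m^{1-\alpha_j}}\Big)\le\big((n-1)c'+1\big)m^{1+\alpha_j+\eps}.\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Fix $\delta\in(0,1)$, and let
\[K=\lceil2/\delta\rceil,\qquad T=\lceil144K/\delta\rceil,\qquad M=K^{T+1},\qquad\Gamma=\{-2M+1,\dots,3M\}^2.\]
A strict linear order $\sqsupset$ on the grid $\Gamma$ is \emph{monotone} if $q\sqsupset q'$ whenever $q\ne q'$ and $q\ge q'$ in both coordinates.

Choose $p\in\{1,\dots,M\}^2$ and $s,s'\in\{1,\dots,T\}$ independently and uniformly at random. For $k\in\{1,\dots,K\}$, define the two \emph{corners of the $k$-th square} by
\[p_k=p+(k-1)(K^s,-K^{s'})\qquad\text{and}\qquad p_k^+=p_k+(1,1).\]
All corners lie in $\Gamma_0=\{-M+1,\dots,2M\}^2$.

\begin{lemma}\label{lem:line}
Let $\sqsupset$ be a monotone order on $\Gamma$. With probability at least $1-\delta$, either $p_k\sqsupset p_l^+$ for all $k<l$, or $p_l\sqsupset p_k^+$ for all $k<l$.
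\end{lemma}
\begin{proof}
For given $s$ and $s'$, let
\[D=\{(v,-w)\in\mathbb Z^2: K^{s-1}\le v\le K^{s+1},\ K^{s'-1}\le w\le K^{s'+1}\}.\]
For $q\in\Gamma_0$, the rectangles $q+D$ and $q-D$ lie in $\Gamma$. We call $q$ \emph{stable} for $(s,s')$ if each of the two rectangles lies entirely above or entirely below $q$ in the order $\sqsupset$.

We first count the unstable cases. Fix $q\in\Gamma_0$ and the sum $\sigma=s+s'$, and let $z_a=q+(K^a,-K^{\sigma-a})$ for all $a$ with $a,\sigma-a\in\{0,\dots,T+1\}$. These points increase with $a$ in both coordinates, so they change sides of $q$ at most once. The least and the greatest point of $q+D$ are $z_{s-1}$ and $z_{s+1}$. Hence, $q+D$ meets both sides of $q$ for at most two values of $s$. The same argument applies to $q-D$. Since $\sigma$ takes fewer than $2T$ values, $q$ is unstable for at most $8T$ pairs $(s,s')$. As $|\Gamma_0|=9M^2$, there are at most $72M^2T$ unstable triples $(q,s,s')$.

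For each of the $2K$ corners, the map that sends $(p,s,s')$ to this corner together with $(s,s')$ is injective. The corner is therefore unstable with probability at most $72M^2T/(M^2T^2)=72/T$. Consequently, all corners are stable with probability at least $1-144K/T\ge1-\delta$.

Suppose that all corners are stable. Let $q$ and $q'$ be corners of the $k$-th and the $l$-th square, where $k<l$. Then $q'-q=(l-k)(K^s,-K^{s'})+(e,e)$ for some $e\in\{-1,0,1\}$. This vector lies in $D$, because $K^a-1\ge K^{a-1}$ and $(K-1)K^a+1\le K^{a+1}$ for all $a\ge1$. In particular, $q'$ and $p_K$ lie in $q+D$, and $q$ and $p_1$ lie in $p_K-D$. The stability of $q$ and $p_K$ now gives
\[q\sqsupset q'\iff q\sqsupset p_K\iff p_1\sqsupset p_K.\]
The last condition does not depend on $q$ and $q'$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We describe the rankings of voters $1$ and $2$. All further voters copy voter $2$. Let
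\[\theta=\frac\delta{100M^2},\qquad\eps=\frac{\delta\theta^2}{25},\qquad h=2\lfloor\theta m\rfloor,\qquad t=25M^2h.\]
Then $t\le\delta m/2$. For large $m$, we also have $h\ge\theta m$ and hence $\eps m^2\le\delta h^2/25$.

\medskip\noindent\textbf{A random instance.} The first $t$ candidates form a block $X_q$ of $h$ candidates at each point $q\in\Gamma$. The other $m-t$ candidates are divided as evenly as possible into blocks $Y_1,\dots,Y_K$, where $Y_k$ is located at $p_k+(\frac12,\frac12)$. For large $m$, we have $|Y_k|\ge m/(2K)-1\ge h/2$.

Voter $1$ prefers blocks with a larger first coordinate and breaks ties in favor of a larger second coordinate. Voter $2$ does the same with the coordinates exchanged. Both rank the candidates within each block in the same fixed way. For $k<l$, voter $1$ thus prefers $Y_l$ to $Y_k$, and voter $2$ prefers $Y_k$ to $Y_l$.

The first $t$ candidates and their rankings do not depend on $(p,s,s')$. Hence, $\rhd_t$ is independent of $(p,s,s')$, and we condition on $\rhd_t$. We will show that one of the three events occurs with probability at least $1-\delta$. By averaging, some fixed instance then has the same property.

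\medskip\noindent\textbf{The order on the grid.} Divide each block $X_q$ into an upper and a lower half according to $\rhd_t$. Let $q\sqsupset q'$ if $\rhd_t$ ranks the last candidate of the upper half of $X_q$ above that of $X_{q'}$. In this case, $\rhd_t$ ranks the entire upper half of $X_q$ above the entire lower half of $X_{q'}$.

If $\sqsupset$ is not monotone, then $\rhd_t$ reverses at least $h^2/4>2\eps m^2$ Pareto pairs. On each of them, $\rhd_m$ contradicts either $\rhd_t$ or Pareto dominance, so event (1) or (2) occurs. We may thus assume that $\sqsupset$ is monotone. It then suffices to show that event (3) occurs whenever the conclusion of Lemma~\ref{lem:line} holds and events (1) and (2) do not occur.

\medskip\noindent\textbf{The utilities.} Suppose that $p_k\sqsupset p_l^+$ for all $k<l$, and fix $k<l$. Choose independently and uniformly a candidate $y\in Y_k$, a candidate $x$ in the upper half of $X_{p_k}$, a candidate $x'$ in the lower half of $X_{p_l^+}$, and a candidate $y'\in Y_l$. Then $y$ dominates $x$, we have $x\rhd_tx'$, and $x'$ dominates $y'$. Each of these three pairs is uniformly distributed over at least $h^2/4$ pairs, of which $\rhd_m$ reverses at most $\eps m^2$. If none of the three is reversed, then $y\rhd_my'$. Therefore,
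\[\Pr[y'\rhd_my]\le\frac{3\eps m^2}{h^2/4}\le\frac{12\delta}{25}<\frac\delta2.\]
So voter $1$ agrees with $\rhd_m$ on at most a $\delta/2$ fraction of the pairs between different blocks $Y_k$ and $Y_l$. At most $tm$ pairs contain one of the first $t$ candidates, and at most $m^2/(2K)$ pairs lie within the blocks $Y_k$. It follows that
\[u_1\le\frac\delta2\binom m2+tm+\frac{m^2}{2K}\le\Big(\frac\delta4+\frac\delta2+\frac\delta4\Big)m^2=\delta m^2.\]
If instead $p_l\sqsupset p_k^+$ for all $k<l$, the same argument with the roles of $k$ and $l$ exchanged gives $u_2\le\delta m^2$. In both cases, event (3) occurs.
\end{proof}

\end{document}
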